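\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\thetab}{\bm{\theta}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\etab}{\bm{\eta}}
\newcommand{\zetab}{\bm{\zeta}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
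\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of consistency of the direct integral estimator for partially observed systems of ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a system of ordinary differential equations must often be estimated from measurements of only some of its states. For systems linear in the parameters this can be done with the direct integral estimator, whose consistency was obtained by Vuja\v{c}i\'c and Dattner from the theory of sieve extremum estimation. We give a self-contained proof of their theorem in less than a page. It rests on one compactness argument, and needs no limit criterion, no uniform convergence of criteria and no bounds on inverse matrices. An example shows that two conventions implicit in the original proof, which we also adopt, cannot be dropped.
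\end{abstract}

\section{Introduction}\label{sec:intro}

In many models of dynamic processes the unknown rate constants enter a system of ordinary differential equations (ODEs) linearly. Such a model reads
\begin{equation}\label{eq:ode}
\begin{cases}
\xb'(t)=\gb(\xb(t))\thetab, & t\in[0,T],\\
\xb(0)=\xib,
\end{cases}
\end{equation}
with a known map $\gb:\R^d\to\R^{d\times p}$ and unknown $\thetab\in\Theta\subset\R^p$ and $\xib\in\Xi\subset\R^d$. Write $\xb(\cdot;\thetab,\xib)$ for its solution. The data are noisy values of the first $r$ coordinates,
\[
Y_j(t_i)=x_j(t_i;\thetab,\xib)+\varepsilon_{j,i},\qquad i=1,\dots,n,\quad j=1,\dots,r.
\]
These coordinates form the measured part $\mb(\cdot;\thetab,\xib)$ of the solution. At the true parameter we write $\xb=(\mb,\ub^*)$.

For $r=d$ the direct integral estimator was analysed in \cite{DK}. For $r<d$, the available methods include generalized profiling \cite{Ramsay,QZ} and, when the system is linear in the state, an optimal control approach \cite{CB}. Our subject is the version of the direct integral estimator for $r<d$ proposed in \cite{Dattner}, which we recall next.

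For a path $\yb:[0,T]\to\R^d$ and a pair $(\etab,\zetab)\in\R^p\times\R^d$ put
\begin{equation}\label{eq:R}
\Gb_{\yb}(t)=\int_0^t\gb(\yb(s))\dd s,\qquad
R(\yb,\etab,\zetab)=\|\yb-\zetab-\Gb_{\yb}\etab\|_2,
\end{equation}
where $\|\cdot\|_2$ is the norm of $L^2([0,T];\R^d)$. Integrating \eqref{eq:ode} gives $R(\xb,\thetab,\xib)=0$. For fixed $\yb$, minimizing the residual $R$ is a linear least squares problem, with normal equations
\begin{equation}\label{eq:normal}
T\zetab+\Ab_{\yb}\etab=\int_0^T\yb\dd t,\qquad
\Ab_{\yb}^\top\zetab+\Bb_{\yb}\etab=\int_0^T\Gb_{\yb}^\top\yb\dd t,
\end{equation}
where $\Ab_{\yb}=\int_0^T\Gb_{\yb}\dd t$ and $\Bb_{\yb}=\int_0^T\Gb_{\yb}^\top\Gb_{\yb}\dd t$.

Let $\hat\mb_n$ be an estimator of $\mb$, let $\Ucal$ be a class of candidates for $\ub^*$, and let $\Ucal_n\subset\Ucal$ be a sieve. For each $\ub\in\Ucal_n$ one solves \eqref{eq:normal} with $\yb=(\hat\mb_n,\ub)$; the solution is written out in \cite[(8)]{VD}. One then selects a function $\hat\ub_n\in\Ucal_n$ with the smallest residual, and takes its least squares pair as the estimator $(\hat\thetab_n,\hat\xib_n)$. The two successive minimizations amount to a joint one:
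\begin{equation}\label{eq:est}
(\hat\ub_n,\hat\thetab_n,\hat\xib_n)\in
\operatorname*{argmin}_{(\ub,\etab,\zetab)\in\Ucal_n\times\R^p\times\R^d}
R\big((\hat\mb_n,\ub),\etab,\zetab\big).
\end{equation}

Vuja\v{c}i\'c and Dattner \cite[Theorem 2.3]{VD} showed that this estimator is consistent, and theirs is the only proof we know of. They eliminate $(\etab,\zetab)$ and check the seven conditions of a theorem on sieve estimators \cite{WW} for the resulting criterion in $\ub$. Most of the work goes into the uniform convergence of that criterion, for which stochastic bounds are carried through each product and inverse in the solution of \eqref{eq:normal}. This yields consistency of $\hat\ub_n$, which is transferred to the parameters by \cite[Theorem 1]{DK}.

Our aim is a simpler proof. We do not eliminate the parameters. Instead we show that \emph{every} candidate with a small residual and a nearly correct measured part is close to the truth. It is then enough to compare the estimator with one competitor, so the random criterion has to be controlled at only one point for each $n$. Neither of the two cited theorems is needed.

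The ingredients are classical. Deriving stability from uniqueness and compactness goes back to Tikhonov \cite{Tikhonov}, and underlies Ivanov's method of quasi-solutions \cite{Ivanov}; its statistical counterpart is Wald's consistency proof \cite{Wald}. A related convergence result for penalized joint estimation of states and parameters is \cite[Proposition 8]{AHN}. In \eqref{eq:est} the parameters are neither bounded nor penalized. We handle this by rescaling them to a sphere, a standard device in the study of recession directions \cite[Section 8]{Rockafellar}. The way we use nonsingularity of $\Bb_{\yb}$ appears in \cite[Section 2]{DK}, and the closing appeal to identifiability is the one made in \cite[Lemma 3.3]{VD}.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ is its supremum over $[0,T]$. Paths are bounded Borel functions on $[0,T]$, and convergence of paths is uniform. Boundedness is no restriction on $\hat\mb_n$, since consistency in the sup norm gives it with probability tending to one. As in \cite{VD}, $P$ stands for outer probability where necessary.

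Section~\ref{sec:results} states the assumptions and the theorem, and Section~\ref{sec:proofs} contains the whole proof. The Appendix, which the proof does not use, gives an example concerning the assumptions.

\section{Results}\label{sec:results}

We work under the hypotheses of \cite[Assumption 2.1]{VD}.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[a)] (Unique solvability) Problem \eqref{eq:ode} has exactly one solution on $[0,T]$ for each pair in $\Theta\times\Xi$.
\item[b)] (Identifiability) Distinct pairs give solutions with distinct measured parts.
\item[c)] (Sieves) The sets $\Ucal_1\subset\Ucal_2\subset\dots\subset\Ucal$ are compact in the sup norm, and each $\ub\in\Ucal$ is the uniform limit of a sequence $\pi_n\ub\in\Ucal_n$.
\item[d)] (Function classes) We have $\ub^*\in\Ucal$ and $\mb\in\Mcal$, where $\Ucal\subset C^1([0,T];\R^{d-r})$ and $\Mcal\subset C^1([0,T];\R^r)$ are compact in the sup norm.
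\end{itemize}
\end{assumption}

Two conventions accompany these hypotheses in \cite{VD}, partly tacitly. We make them explicit.

\begin{convention}\label{conv}
For every $\ub\in\Ucal$:
\begin{itemize}
\item[(i)] the matrix $\Bb_{(\mb,\ub)}$ is nonsingular;
\item[(ii)] if $(\mb,\ub)$ solves \eqref{eq:ode} for some pair in $\R^p\times\R^d$, then a) and b) apply to that pair.
\end{itemize}
\end{convention}

Nonsingularity is stated in \cite{VD} for $\ub\in\Ucal_n$. It is used there on all of $\Ucal$, because the limit criterion is defined through $\Bb_{(\mb,\ub)}^{-1}$ and is minimized over $\Ucal$ (condition C6 and Lemma 3.3). Item (ii) is used in the proof of the same lemma, where a) and b) are applied to the unconstrained least squares pair of a path $(\mb,\ub)$ with zero residual. Thus we assume nothing beyond what the original argument uses. The Appendix shows that the theorem becomes false if either item is imposed on the sieves only.

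\begin{theorem}[{\cite[Theorem 2.3]{VD}}]\label{thm}
Let $\gb$ be continuous, let $(\thetab,\xib)\in\Theta\times\Xi$ be the true parameter, and let Assumption~\ref{ass} hold with Convention~\ref{conv}. If $\|\hat\mb_n-\mb\|_\infty\toP0$, then the estimator \eqref{eq:est} satisfies
\[
(\hat\thetab_n,\hat\xib_n)\toP(\thetab,\xib)
\qquad\text{and}\qquad
\|\hat\ub_n-\ub^*\|_\infty\toP0
\qquad\text{as } n\to\infty.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

Since $\gb$ is uniformly continuous on bounded sets,
\begin{equation}\label{eq:cont}
\yb_k\to\yb\quad\Longrightarrow\quad
\|\Gb_{\yb_k}-\Gb_{\yb}\|_\infty\le T\,\|\gb(\yb_k)-\gb(\yb)\|_\infty\to0.
\end{equation}
The theorem follows from one deterministic lemma, valid under the same hypotheses on the model.

\begin{lemma}\label{lem}
For every $\epsilon>0$ there is $\delta>0$ such that, for all paths $\vb$ in $\R^r$, all $\ub\in\Ucal$ and all $(\etab,\zetab)\in\R^p\times\R^d$,
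\[
\|\vb-\mb\|_\infty+R\big((\vb,\ub),\etab,\zetab\big)<\delta
\quad\Longrightarrow\quad
\|(\etab,\zetab)-(\thetab,\xib)\|+\|\ub-\ub^*\|_\infty<\epsilon.
\]
\end{lemma}

\begin{proof}
Otherwise, for some $\epsilon>0$, there are $\yb_k=(\vb_k,\ub_k)$ and $(\etab_k,\zetab_k)$ that violate the conclusion for every $k$, while $\vb_k\to\mb$ and $R(\yb_k,\etab_k,\zetab_k)\to0$. Put $a_k=1/\|(1,\etab_k,\zetab_k)\|\in(0,1]$. Both $\Ucal$ and the unit sphere of $\R^{1+p+d}$ are compact, so along a subsequence
\[
\ub_k\to\ub\in\Ucal,\qquad a_k(1,\etab_k,\zetab_k)\to(a,\etab,\zetab)\ne\zero.
\]
Let $\yb=(\mb,\ub)$. By \eqref{eq:cont},
\[
\|a\yb-\zetab-\Gb_{\yb}\etab\|_2=\lim_k a_kR(\yb_k,\etab_k,\zetab_k)=0.
\]
The function inside the norm is continuous, hence
\begin{equation}\label{eq:limit}
a\yb(t)=\zetab+\Gb_{\yb}(t)\etab\qquad\text{for all } t\in[0,T].
\end{equation}

Suppose $a=0$. Taking $t=0$ gives $\zetab=\zero$. Then $\Gb_{\yb}\etab\equiv\zero$, so $\Bb_{\yb}\etab=\zero$, and $\etab=\zero$ by Convention~\ref{conv}(i). This contradicts $(a,\etab,\zetab)\neq\zero$.

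Therefore $a>0$ and $(\etab_k,\zetab_k)\to(\etab/a,\zetab/a)$. By \eqref{eq:limit}, $\yb$ solves \eqref{eq:ode} for this limiting pair, and its measured part is $\mb$. Assumptions a) and b), which apply by Convention~\ref{conv}(ii), show that the limiting pair is $(\thetab,\xib)$ and that $\ub=\ub^*$. So the conclusion holds for large $k$ in the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The triple $(\pi_n\ub^*,\thetab,\xib)$ is a competitor in \eqref{eq:est}. Moreover $(\hat\mb_n,\pi_n\ub^*)\toP\xb$ in the sup norm, and $R(\cdot,\thetab,\xib)$ is continuous at $\xb$ by \eqref{eq:cont}. Hence
\[
\hat R_n:=R\big((\hat\mb_n,\hat\ub_n),\hat\thetab_n,\hat\xib_n\big)
\le R\big((\hat\mb_n,\pi_n\ub^*),\thetab,\xib\big)\toP R(\xb,\thetab,\xib)=0.
\]
Given $\epsilon>0$, take $\delta$ from Lemma~\ref{lem}. Then
\[
P\big(\|(\hat\thetab_n,\hat\xib_n)-(\thetab,\xib)\|+\|\hat\ub_n-\ub^*\|_\infty\ge\epsilon\big)
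\le P\big(\|\hat\mb_n-\mb\|_\infty+\hat R_n\ge\delta\big)\to0.\qedhere
\]
\end{proof}

\begin{remark}
The only properties of the estimator that were used are $\hat\ub_n\in\Ucal$ and $\hat R_n\toP0$. The theorem therefore covers any choice among several minimizers, as well as minimizers up to an error $o_P(1)$, even when the sample matrices $\Bb_{(\hat\mb_n,\ub)}$ are singular. The class $\Mcal$ plays no role, and the elements of $\Ucal$ need only be continuous. Of c) we used only that the sieves approximate $\ub^*$.
\end{remark}

\section{Appendix A}\label{sec:app}

We show that neither item of Convention~\ref{conv} can be restricted to $\bigcup_n\Ucal_n$. Let $T=1$, $d=4$, $r=3$, $p=1$ and $\lambda\in\{0,1\}$. For $\vb\in\R^3$ and $c\in\R$ define
\[
\wb(c)=\big(1,\;c(1-c),\;c^2(1-c)\big),\qquad
\gb(\vb,c)=\big((\lambda+c)\wb(c),\;0\big),
\]
both read as columns, and let $\Theta=(0,\infty)$ and $\Xi=\R^3\times(0,\infty)$.

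The unique solution with parameter $\eta$ and initial value $(\vb,c)$ is
\[
t\mapsto\big(\vb+t\eta(\lambda+c)\wb(c),\;c\big).
\]
If $\eta,c>0$, its measured part determines $\vb$, $\eta(\lambda+c)$ and $\wb(c)$. It then determines $c$, which equals $1$ if $w_2(c)=0$ and $w_3(c)/w_2(c)$ otherwise, and hence also $\eta$. So a) and b) hold on $\Theta\times\Xi$.

Let the true values be $\theta=1$ and $\xib=(0,0,0,1)$. Then $\ub^*\equiv1$ and $\mb(t)=(1+\lambda)t\eb_1$, where $\eb_1=(1,0,0)$. Take $\hat\mb_n=\mb$ and $\Mcal=\{\mb\}$. Let $\Ucal$ and $\Ucal_n$ consist of the constant functions with values in $[0,1]$ and in $[c_n,1-c_n]$, respectively, where $c_n=1/(n+1)$. Then c) and d) hold.

For $\ub\equiv c$ we have $\Bb_{(\mb,\ub)}=(\lambda+c)^2\|\wb(c)\|^2/3$ and
\[
\min_{\zetab}R\big((\mb,\ub),\eta,\zetab\big)^2
=\tfrac1{12}\big\|(1+\lambda)\eb_1-\eta(\lambda+c)\wb(c)\big\|^2.
\]
For $c>0$ the minimizing $\eta$ and the minimum value are
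\[
\eta(c)=\frac{1+\lambda}{(\lambda+c)\|\wb(c)\|^2}
\qquad\text{and}\qquad
\frac{(1+\lambda)^2}{12}\Big(1-\frac1{\|\wb(c)\|^2}\Big).
\]
The minimizing $\zetab$ is unique and has last coordinate $c$. So for every $c\in(0,1]$ the least squares pair is unique and lies in $\Theta\times\Xi$, and both items of Convention~\ref{conv} hold at $\ub\equiv c$.

On $[c_n,1-c_n]$ the function $\|\wb(c)\|^2=1+c^2(1-c)^2(1+c^2)$ has its only minimum at $c_n$, because $c(1-c)\ge c_n(1-c_n)>0$ there and $1+c^2$ is strictly increasing. Therefore $\hat\ub_n\equiv c_n\to0$ and $\hat\theta_n=\eta(c_n)$.

If $\lambda=0$, then $\hat\theta_n\to\infty$. In this case $(\mb,0)$ solves \eqref{eq:ode} for no parameter value, so item (ii) holds on all of $\Ucal$, while item (i) fails at $\ub\equiv0$.

If $\lambda=1$, then $\hat\theta_n\to2\ne\theta$. In this case item (i) holds on all of $\Ucal$. Item (ii) fails at $\ub\equiv0$, since $(\mb,0)$ solves \eqref{eq:ode} with parameter $2$ and initial value $\zero\notin\Xi$.

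\end{document}
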